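# Sharp Bounds for Cyclic Forgetting with Checkpoints and Restarts

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner that cycles $m$ times through $T$ normalized, jointly realizable linear tasks, fitting each one exactly, has forgetting $O(T^2/m)$ in every dimension. We determine how far this can be improved by a procedure that sees the model after every task, starts each cycle wherever it likes, and outputs any model, but has no other access to the tasks. For fixed $T\ge2$ and $m\to\infty$, the best dimension-free guarantee is

$$(1+o(1))\,\frac{T-1}{4T^2m^2}\left(\frac{(\log m)^{T-2}}{\pi^{T-2}\,(T-2)!}\right)^2 .$$

Thus every task after the second costs a factor of order $\log^2m$. If $T$ grows with $m$, forgetting $o(1/m)$ can be guaranteed exactly when $T=o(\log^2m)$. The lower bounds hold for all adaptive, randomized procedures. They come from an analytic curve, built from the partial products in Euler's sine formula, whose boundary values are realized by products of projections.

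## 1 Introduction

A model trained on one task after another tends to lose its fit to the earlier ones. When the tasks are consistent linear regression problems that recur in a fixed order, this forgetting fades with repetition. Jeong, Kong, Needell, Swartworth and Ward [Jeo+23] bounded it by $O(T^2/m)$ after $m$ cycles of $T$ tasks, whatever the tasks and the dimension.

One can try to do better without touching the training cycle. One can average saved models [Izm+18], wrap the cycle in an outer optimizer [Zha+19], or extrapolate with a line search or a Krylov method [GK89; HR23]. Each of these uses the saved models to decide where the next cycle starts and what is finally returned.

We ask for the limit of all such schemes. A natural guess is the rate $1/m^2$ of accelerated least-squares solvers. This is correct for two tasks. We show that it is unattainable for three or more, and for each fixed number of tasks we find the true rate with its leading constant.

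### 1.1 Problem Setup

An instance $S$ consists of tasks $(X_1,y_1),\dots,(X_T,y_T)$, where each $X_t$ has $d$ columns, and an initialization $w_0\in\mathbb R^d$. Training on task $t$ replaces $w$ by $w+X_t^+(y_t-X_tw)$, its projection onto the solution set of that task. A **cycle** trains on tasks $1,\dots,T$ in this order. Its **checkpoints** are the $T$ models obtained along the way. The forgetting of a model $w$ is

$$F_S(w)=\frac1T\sum_{t=1}^T\|X_tw-y_t\|^2 .$$

A **procedure** knows $T,m,d$ and $w_0$. In each of $m$ rounds it chooses a point of $\mathbb R^d$ and receives all checkpoints of the cycle started there. It then outputs some $\hat w\in\mathbb R^d$. Its choices may be arbitrary measurable functions of the past and of its own randomness. We study

$$F^*(T,m)=\sup_d\ \inf_{\text{procedures}}\ \sup_S\ \mathbb E\,F_S(\hat w).$$

The learner of [Evr+22; Jeo+23] is the procedure that always continues from the latest checkpoint and outputs the last one.

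#### 1.1.1 Normalizations

As in those papers, $S$ ranges over instances with $\|X_t\|\le1$ that have a common solution $w_*$ with $\|w_0-w_*\|\le1$. Let $P_t$ be the orthogonal projection onto $\ker X_t$. Training on task $t$ applies $P_t$ to the error $w-w_*$, and

$$F_S(w_*+x)\le\frac1T\sum_t\|(I-P_t)x\|^2,$$

with equality when $X_t=I-P_t$.

### 1.2 Observations

Repeating a task immediately reveals nothing new. If $T'\ge T$, we can turn $T$ tasks into $T'$ tasks by repeating each at least $\lfloor T'/T\rfloor$ times. Hence

$$F^*(T',m)\ge\tfrac12F^*(T,m).\tag{1}$$

It matters that a cycle cannot be interrupted. If one could reset the model before every task, a pass over the tasks would apply the symmetric matrix $\frac1T\sum_t(I-P_t)$ to the error. Define the polynomial $D_N$, of degree $N$, by

$$D_N(\sin^2\phi)=\frac{\sin((2N+1)\phi)}{(2N+1)\sin\phi}.$$

Then $D_N(0)=1$, and on $[0,1]$ we have $|D_N|\le1$ and $hD_N(h)^2\le(2N+1)^{-2}$. So $m$ passes with resets would give forgetting at most $(2m+1)^{-2}$ for every $T$.

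It also matters that the dimension is unrestricted. In dimension $d$, the affine map performed by a cycle can be identified in $d+1$ rounds.

### 1.3 Prior Work

**Bounds on forgetting.** For the unmodified learner, [Evr+22] proved a worst-case lower bound of order $T/m$ when $m\ge T$, and [Jeo+23] proved the upper bound $O(T^2/m)$. Related residual estimates appear in [RZ23] and, for single rows, in [YD26]. We do not address the dependence on $T$ for that particular learner.

**Acceleration.** Running the tasks forward and then backward gives a symmetric map, to which conjugate gradients apply [BE79]. For two subspaces no reversal is needed, and [ZC26] is a recent treatment of Chebyshev acceleration of alternating projections. For forward cycles, [HR23] identify generalized Gearhart–Koshy acceleration as a Krylov method. Their accelerated rate assumes symmetry. [Kam+25] give numerical evidence that one accelerated cyclic coordinate method for smooth convex functions misses the rate $1/m^2$.

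**Oracle lower bounds.** The barrier $1/m^2$ for linear problems is classical [Nem92]. Our passage from arbitrary procedures to polynomials adapts the hidden rotations of [Nem92] and the simulation of adaptive queries by Gaussian vectors in [Che+23]. For $T\ge3$ in our model, we know of no published lower bound of larger order than $1/m^2$, and no published dimension-free guarantee of smaller order than $1/m$.

**Ranges of products of inner products.** The main technical result of [Jeo+23] is that a cyclic product of inner products of unit vectors ranges over a filled sinusoidal spiral. Such products are also called Bargmann invariants [Xu25; Pra+25], and [Pra+25] point to their joint ranges as a topic for further study. We need a joint range, with one coordinate for each checkpoint. Bounding polynomials along analytic curves attached to a set is a standard idea of pluripotential theory [LS05]. The curve we use appears to be new.

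### 1.4 Results

**Theorem 1.** *For every fixed $T\ge2$, as $m\to\infty$,*

$$F^*(T,m)=(1+o(1))\,\frac{T-1}{4T^2m^2}\left(\frac{(\log m)^{T-2}}{\pi^{T-2}\,(T-2)!}\right)^2 .$$

For example, $F^*(2,m)\sim1/(16m^2)$ and $F^*(3,m)\sim\log^2m/(18\pi^2m^2)$. When $T$ grows, the logarithms accumulate and change the exponent.

**Theorem 2.** *(a) If $m\to\infty$ and $\pi T/\log m\to\tau\in(0,\infty)$, then $F^*(T,m)=m^{-\chi(\tau)+o(1)}$, where*

$$\chi(\tau)=2-\frac1\pi\int_0^\tau\log(1+x^{-2})\,dx=1+\frac2\pi\arctan\frac1\tau-\frac\tau\pi\log(1+\tau^{-2}).$$

*(b) There are absolute constants $c,C>0$ such that, for all $T,m\ge2$,*

$$F^*(T,m)\le\frac Cm\exp\left(-\frac{c\log m}{\sqrt T}\right).$$

*For every $\nu>0$ there is $c_\nu>0$ such that $F^*(T,m)\ge c_\nu/m$ for all sufficiently large $m$ and all $T\ge\nu\log^2m$.*

The exponent $\chi$ decreases from 2 to 1. By (b), checkpoints and restarts always remove the factor $T^2$ from the bound of [Jeo+23]. They achieve $o(1/m)$ if and only if $T=o(\log^2m)$. All our upper bounds use deterministic procedures that form linear combinations with coefficients depending only on $T$ and $m$.

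For the lower bounds, we show that on suitable instances a procedure can only evaluate a polynomial of degree $m$ in $T-1$ Bargmann invariants. Section 2 constructs an analytic curve with one simple pole whose boundary lies in their joint range. Section 3 applies the maximum principle along this curve. For the upper bounds, Section 4 weights the steps of a cycle so that their sum is nearly symmetric.

### 1.5 Notation for proof

Throughout, $n=T-2$ and $\ell=(\log m)/\pi$. Inner products are conjugate linear in the first argument. We write $W(M)$ for the numerical range of $M$, and use the bound $\|(z-M)^{-1}\|\le1/\operatorname{dist}(z,W(M))$. Roots and logarithms take their principal values. Put

$$E_k(z)=\prod_{j=1}^k\left(1+\frac{z^2}{j^2}\right),\qquad E_0=1,\qquad E_\infty(z)=\frac{\sinh\pi z}{\pi z}.$$

Since $\sum_{j\ge1}2x/(j^2+x^2)\le\pi$,

$$E_k(x)\le E_k(x+y)\le e^{\pi y}E_k(x)\qquad(x,y\ge0,\ k\le\infty).\tag{2}$$

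## 2 A curve attached to the joint range

**Definition 3.** A *configuration* is a tuple $v=(v_1,\dots,v_T)$ of unit vectors in a complex Hilbert space. With $P_t$ the projection onto $\mathbb Cv_t$, set

$$a_t(v)=\langle v_1,P_t\cdots P_2v_1\rangle=\langle v_1,v_t\rangle\langle v_t,v_{t-1}\rangle\cdots\langle v_2,v_1\rangle,\qquad\lambda(v)=1-\Big\|\frac1T\sum_tP_t\Big\|.$$

Let $\mathcal K_T$ be the set of all values of $a(v)=(a_2(v),\dots,a_T(v))$.

These quantities depend only on the Gram matrix, so we may always take $v_t\in\mathbb C^T$. Note that $\frac1T\sum_t\|(I-P_t)x\|^2\ge\lambda(v)\|x\|^2$, and that $\mathbf 1=(1,\dots,1)\in\mathcal K_T$.

**Lemma 4.** *(i) Every configuration satisfies $|1-a_T|\le4T^2\lambda$.*

*(ii) Let $a\in\mathcal K_T$ and $1=\alpha_1\ge\dots\ge\alpha_T>0$. Then some configuration has invariants $(\alpha_2a_2,\dots,\alpha_Ta_T)$ and*

$$\lambda\ge\frac1{T^2}\sum_{s<t}(\alpha_s-\alpha_t)\ge\frac{T-1}{T^2}(1-\alpha_T).$$

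*Proof.* (i) Let $x_1=v_1$, $x_t=P_tx_{t-1}$ and $d_t=x_{t-1}-x_t$. Since $d_t\perp x_t$,

$$|1-a_T|=\Big|\sum_t\langle v_1-x_t,d_t\rangle\Big|=\Big|\sum_{s\le t}\langle d_s,d_t\rangle\Big|\le T\sum_t\|d_t\|^2 .$$

Let $P$ project onto a top eigenvector of $\sum_tP_t$. Then $\sum_t\|P_t-P\|^2=T\lambda$ and $\|d_t\|\le\|P_{t-1}-P\|+\|P_t-P\|$. Hence $\sum_t\|d_t\|^2\le4T\lambda$.

(ii) Let $u_t=\alpha_t^{-1/2}1_{[0,\alpha_t]}\in L^2[0,1]$. The successive projections of $u_1$ are the functions $1_{[0,\alpha_t]}$, so $a_t(u)=\alpha_t$. Bounding the operator norm by the Frobenius norm gives

$$1-\lambda(u)\le\Big(1-\frac2{T^2}\sum_{s<t}\Big(1-\frac{\alpha_t}{\alpha_s}\Big)\Big)^{1/2}\le1-\frac1{T^2}\sum_{s<t}(\alpha_s-\alpha_t).$$

Each gap $\alpha_k-\alpha_{k+1}$ is counted $k(T-k)\ge T-1$ times in the last sum. If $a=a(v)$, take the configuration $(u_t\otimes v_t)_t$. Its invariants are $\alpha_ta_t$. Its projections are dominated by $u_tu_t^*\otimes I$, so its value of $\lambda$ is at least $\lambda(u)$. $\square$

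The proof of (i) shows that $1-a_t$ has increments $\langle r_t,r_t-r_{t-1}\rangle$, where $r_t=v_1-x_t$. Euler's partial products have increments of the same form throughout a strip.

**Lemma 5.** *If $|\operatorname{Im}b|\le\frac12$, there are vectors $\rho_0,\dots,\rho_n$ with $\|\rho_0\|=1$ and*

$$\langle\rho_k,\rho_k-\rho_{k-1}\rangle=E_k(b)-E_{k-1}(b)\qquad(1\le k\le n).$$

*Proof.* Suppose $\operatorname{Im}b=\frac12$, and take the scalars $\rho_k=\prod_{j\le k}(1+ib/j)$. Here $\overline{j+ib}=j-1-ib$, so

$$\overline{\rho_k}=-\frac{ib}k\prod_{j<k}\Big(1-\frac{ib}j\Big),\qquad\rho_k-\rho_{k-1}=\frac{ib}k\prod_{j<k}\Big(1+\frac{ib}j\Big).$$

Their product is $b^2E_{k-1}(b)/k^2=E_k(b)-E_{k-1}(b)$. If $\operatorname{Im}b=-\frac12$, use $-b$.

For an interior point $b$, regard these scalars as functions on the boundary of the strip, in $L^2$ of harmonic measure at $b$. This probability measure has exponential tails and integrates every polynomial to its value at $b$. The identity follows by integration. $\square$

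We next turn such vectors into a configuration, at the cost of a small change in $a_2$.

**Lemma 6.** *Given vectors $r_2,\dots,r_T$, put $c_t=\langle r_t,r_t-r_{t-1}\rangle$ for $t\ge3$ and $q=\sum_{t\ge3}|c_t|$. Suppose that $g\ge0$, that $a_2=1-\|r_2\|^2-g$ is positive, and that $a_2g\ge4q^2$. Then the numbers $a_t=a_2-c_3-\dots-c_t$ form a point of $\mathcal K_T$.*

*Proof.* Put $Z_t=(a_2-\overline{a_t})c_t$, so that $\sum_t|Z_t|\le q^2$. The numbers $\delta_t=a_2g-3\sum_{s=3}^t|Z_s|$ are at least $q^2$. Therefore

$$|\delta_t+Z_t|^2\le\delta_t(\delta_t+3|Z_t|)=\delta_t\delta_{t-1}.$$

We can thus choose vectors $z_2,\dots,z_T$ one at a time with $\|z_t\|^2=\delta_t$ and $\langle z_t,z_{t-1}\rangle=\delta_t+Z_t$. In an orthogonal direct sum, define the nonzero vectors

$$x_1=(1,0,0),\qquad x_t=(a_t,\sqrt{a_2}\,r_t,z_t)\quad(t\ge2).$$

Then $\langle x_2,x_1-x_2\rangle=a_2(1-a_2-\|r_2\|^2-g)=0$. For $t\ge3$,

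$$\langle x_t,x_{t-1}-x_t\rangle=\overline{a_t}c_t-a_2c_t+Z_t=0 .$$

So $x_t$ is the projection of $x_{t-1}$ onto $\mathbb Cx_t$, and the configuration $v_t=x_t/\|x_t\|$ has invariants $a_t$. $\square$

**Theorem 7.** *Let $0<\eta<\epsilon\le\frac15$. Suppose either that $\xi=0$ and $\beta=1-4\epsilon$, or that $\xi\ge0$ and $\beta=\epsilon/(2E_\infty(\xi))$. For $h\in\mathbb C\setminus[\eta^2,1]$ define*

$$\sigma(h)=\sqrt{\frac{\eta^2-h}{1-h}},\qquad b(h)=\xi+\frac1\pi\log\frac{\sigma(h)+\epsilon}{\sigma(h)+\eta},$$

$$\gamma_t(h)=1-h\big(2\epsilon+\beta E_{t-2}(b(h))\big)\qquad(2\le t\le T).$$

*Then $\gamma=(\gamma_2,\dots,\gamma_T)$ is analytic, $\gamma(0)=\mathbf 1$, and $\gamma(h)=O(|h|)$ at infinity. Every limit point of $\gamma(h)$ as $h$ approaches $[0,1]$ belongs to $\mathcal K_T$.*

*Proof.* The function $\sigma$ is analytic, has positive real part, and tends to 1 at infinity. This gives the first three claims. The arguments of $\sigma+\epsilon$ and $\sigma+\eta$ have the same sign, so $|\operatorname{Im}b|\le\frac12$.

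Fix $h\in(0,1]$ and a limiting value of $\sigma$ there. If $h=1$, then $\sigma=\infty$ and $b=\xi$. Otherwise $\operatorname{Re}\sigma\ge0$ and $|\sigma|^2\ge h-\eta^2$, so $|\sigma+x|^2\ge h+(x-\eta)^2$ for $x\ge\eta$. In either case,

$$|b-\xi|=\frac1\pi\Big|\int_\eta^\epsilon\frac{dx}{\sigma+x}\Big|\le\frac1\pi\operatorname{arcsinh}\frac\epsilon{\sqrt h}.$$

For the first choice of parameters, $E_\infty(|b|)-1\le\sinh(\pi|b|)\le\epsilon/\sqrt h$. For the second, (2) gives

$$E_\infty(|b|)\le E_\infty(\xi)(1+2\epsilon/\sqrt h)\le2E_\infty(\xi)/\sqrt h.$$

For both choices, then, $\beta(E_\infty(|b|)-1)\le\epsilon/\sqrt h$.

Apply Lemma 6 with $g=2\epsilon h$ and $r_t=\sqrt{\beta h}\,\rho_{t-2}$, where the $\rho_k$ come from Lemma 5. The polynomials $E_k-E_{k-1}$ have nonnegative coefficients, so

$$q\le\beta h(E_\infty(|b|)-1)\le\epsilon\sqrt h.$$

Since $\beta\le1-4\epsilon$, we have $a_2\ge2\epsilon$ and $a_2g\ge4\epsilon^2h\ge4q^2$. The resulting point of $\mathcal K_T$ is the required limiting value of $\gamma$. $\square$

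## 3 Application to lower bounds on forgetting

Call a complex polynomial $p$ in $T-1$ variables *admissible* if it has total degree at most $m$ and $p(\mathbf 1)=1$. The following reduction is proved in the supplementary material.

**Lemma 8.** $\displaystyle F^*(T,m)\ge L(T,m):=\inf_{p\ \mathrm{admissible}}\ \max_v\ \lambda(v)\,|p(a(v))|^2 .$

We use two classical facts. First, suppose $\Phi$ is analytic off $[0,1]$, is $O(|h|^N)$ at infinity, and has all its limiting values on $[0,1]$ bounded by $K$. Then

$$|\Phi(\sin^2\phi)|\le Ke^{2N|\operatorname{Im}\phi|}.\tag{3}$$

This is the maximum principle for $\zeta^N\Phi(-(1-\zeta)^2/(4\zeta))$ on the unit disc. Second, by Bernstein's inequality [Boa54, Chapter 11], an entire function $f$ of exponential type at most 2 satisfies $|f'(0)|\le2\sup_{\mathbb R}|f|$.

*Proof of the lower bound in Theorem 1.* Fix $\epsilon\in(0,\frac15]$. Use Theorem 7 with $\xi=0$, $\beta=1-4\epsilon$ and $\eta=(\log m)/m$. Then $b(0)\sim\ell$, so

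$$\Lambda_m:=\frac{2\epsilon+\beta E_n(b(0))}{m^2}\ge(1-4\epsilon-o(1))\frac{\ell^{2n}}{n!^2\,m^2}.$$

Since $m\eta\to\infty$, the function $z\mapsto\gamma(z^2/m^2)$ is analytic on any fixed disc for large $m$. Uniformly on that disc, $b(z^2/m^2)=b(0)+o(1)$, and hence

$$1-\gamma_T(z^2/m^2)=(1+o(1))\,z^2\Lambda_m.\tag{4}$$

Let $K$ be any finite number exceeding $\liminf_mL(T,m)/\Lambda_m$. Along a subsequence there are admissible $p_m$ with $\lambda|p_m(a)|^2\le K\Lambda_m$ for all configurations. Put

$$f_m(z)=z\,p_m(\gamma(z^2/m^2)),\qquad\text{so that } f_m'(0)=1.$$

By Lemma 4(i) and Theorem 7, the limiting values of $(1-\gamma_T)p_m(\gamma)^2$ on $[0,1]$ are bounded by $4T^2K\Lambda_m$. Applying (3) with $N=2m+1$, and then (4), gives

$$|f_m(z)|^2\le(4T^2K+o(1))e^{4|\operatorname{Im}z|}$$

locally uniformly. By Montel's theorem, a further subsequence converges to an entire function $f$ of type at most 2 with $f'(0)=1$.

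For fixed real $z$ and large $m$, the number $b(z^2/m^2)$ is real. The coordinates of $\gamma(z^2/m^2)$ are then positive, at most 1, and nonincreasing. By Lemma 4(ii) with $a=\mathbf 1$, they are the invariants of a configuration with $\lambda\ge\frac{T-1}{T^2}(1-\gamma_T)$. So (4) gives $|f(z)|^2\le KT^2/(T-1)$ on $\mathbb R$.

Bernstein's inequality now forces $K\ge(T-1)/(4T^2)$. Apply Lemma 8 and let $\epsilon\to0$. $\square$

*Proof of the lower bounds in Theorem 2.* Use Theorem 7 with $\epsilon=\frac15$, $\eta=1/m$ and $\beta=1/(10E_\infty(\xi))$. Let $h_0=-1/m^2$. Then $x:=b(h_0)$ is real and equals $\xi+\ell+O(1)$.

Put $\alpha_1=1$ and $\alpha_t=1/\gamma_t(h_0)$. These numbers are nonincreasing. They are bounded below by an absolute positive constant, because $\beta E_\infty(x)=O(m)$ by (2).

For admissible $p$, the function $\Phi(h)=p(\alpha_2\gamma_2(h),\dots,\alpha_T\gamma_T(h))$ equals 1 at $h_0$. By (3), some limiting value on $[0,1]$ has modulus at least $e^{-2}$. Lemmas 4(ii) and 8 give

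$$F^*(T,m)\ge\frac{e^{-4}}{T^2}\sum_{s<t}(\alpha_s-\alpha_t).\tag{5}$$

For (a), take $\xi=0$. Then (5) and (2) give $F^*(T,m)\ge cE_n(\ell)/(Tm^2)$. Comparison of the sum with an integral shows that $\log E_n(\ell)\sim\ell\int_0^\tau\log(1+y^{-2})\,dy$, which is the claim.

For (b), by (1) we may assume $T=\lceil\nu\log^2m\rceil$. Take $\xi=\ell$. Then $x^2/T\to\theta:=4/(\pi^2\nu)$, and

$$\beta E_\infty(x)\ge c\,\frac{E_\infty(2\ell)}{E_\infty(\ell)}=c\cosh(\pi\ell)\ge\frac{cm}2.$$

If $k/T\to y>0$, then

$$\frac{E_k(x)}{E_\infty(x)}=\prod_{j>k}\Big(1+\frac{x^2}{j^2}\Big)^{-1}\to e^{-\theta/y}.$$

By monotonicity in $k$, all pairs with $2\le s\le T/3$ and $t\ge2T/3$ therefore satisfy

$$\alpha_s-\alpha_t\ge\frac{c'}m\big(e^{-3\theta/2}-e^{-3\theta}-o(1)\big).$$

These are a constant fraction of the pairs in (5). $\square$

## 4 Matching procedures

Let $\mathcal H=\operatorname{ran}P_1$ and $u=P_1(w_0-w_*)$. For $v\in\mathcal H$ and $0\le k\le n$, define

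$$R_kv=v-P_{k+2}\cdots P_2v,\qquad R_{-1}=0,\qquad C_k=P_1(R_k-R_{k-1}).$$

Then $\|C_k\|\le1$. For $v,v'\in\mathcal H$, the step $(R_k-R_{k-1})v$ is orthogonal to $v'-R_kv'\in\operatorname{ran}P_{k+2}$. Hence

$$C_k=R_k^*(R_k-R_{k-1})\quad\text{on }\mathcal H.\tag{6}$$

Call $v\in\mathcal H$ *available* if the procedure holds a vector $\tilde v$ with $P_1\tilde v=v$. Real linear combinations of available vectors are available. Cycles are used in three ways.

- The cycle started at $w_0$ makes every $C_ku$ available, through differences of consecutive checkpoints.
- If $v$ is available, the cycle started at $w_0+\tilde v$ makes every $C_kv$ available, after subtracting the checkpoints of the first cycle.
- The first and last checkpoints of that cycle are $w_*+y$ and $w_*+y-R_ny$, where $y=u+v$.

We complexify $\mathcal H$ for the analysis. Both procedures below are specified by generating functions, in the spirit of the summability approach to iterative methods [NV83].

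### 4.1 A fixed number of tasks

Fix $\kappa\in(0,1)$. In this subsection constants may depend on $T$ and $\kappa$, but all estimates are uniform over instances. Let $J=\sqrt{\log m}$. For $h\notin[0,1]$, define

$$b=J+\frac1\pi\log\big(1+J\sqrt{1-1/h}\,\big),\qquad B=\ell+3J-b,$$

$$g_k(h)=\kappa^{2k+1}\,\frac{n!\,k!}{(n-k)!}\,\frac{B^{n-k}}{\ell^n\,b^k},\qquad M(h)=\sum_{k=0}^ng_k(h)C_k,\qquad Q(h)=\sum_{k=0}^n|g_k(h)|R_k^*R_k .$$

This $b$ replaces the one in Theorem 7. The weights satisfy

$$\frac{g_k}{g_{k-1}}=\kappa^2\,\frac{k(n-k+1)}{bB}.\tag{7}$$

Let $\Gamma$ be the ellipse $h=\sin^2\phi$, where $\phi=\theta+i/m$ and $|\theta|\le\pi/2$. Let $\Omega$ be its closed exterior, and put $\Delta(h)=\operatorname{dist}(h,[0,1])$. On $\Omega$ we have $|h|\ge m^{-2}$, so for large $m$,

$$J\le\operatorname{Re}b\le\ell+2J,\qquad\operatorname{Re}B\ge J,\qquad|\operatorname{Im}b|\le\tfrac12 .$$

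Thus $\arg g_k=O(1/J)$ and $g_k/g_{k-1}=O(1/J^2)$. By (6) and the Cauchy–Schwarz inequality,

$$|\langle v',(M(h)-Q(h))v\rangle|\le O(1/J)\,\|Q(h)^{1/2}v'\|\,\|Q(h)^{1/2}v\|.\tag{8}$$

**Lemma 9.** *For large $m$ and all $h\in\Omega$, the operator $h-M(h)$ is invertible and*

$$\|Q(h)^{1/2}(h-M(h))^{-1}\|\le C\sqrt{|h|}/\Delta(h).$$

*Proof.* We first show that $\operatorname{dist}(h,W(M(h)))\ge c\,\Delta(h)$. Note that $\Delta(h)\le|h|$. Let $\delta>0$ be small in terms of $\kappa$.

*Case 1: $|h|\ge\sqrt\kappa$.* Here $b\sim J$ and $B\sim\ell$, so $g_0\to\kappa$ and $g_k\to0$ for $k\ge1$. Hence $\|M(h)\|\le\kappa+o(1)$, and the distance is at least $c|h|$.

*Case 2: $|\arg h|\ge\delta$.* By (8), $W(M(h))$ lies in a sector of half-angle $o(1)$ about the positive axis. The distance is again at least $c|h|$.

*Case 3: $|h|<\sqrt\kappa$ and $0<|\arg h|<\delta$.* By conjugation symmetry, assume $\operatorname{Im}h>0$. The number $\sqrt{1-1/h}$ is bounded away from zero and has argument $\pi/2-O(\delta)$. So $\operatorname{Im}b\ge\sqrt\kappa/2$ for small $\delta$ and large $m$. Also

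$$-\operatorname{Im}g_k=(1+o(1))\,|g_k|\,(\operatorname{Im}b)\Big(\frac k{|b|}+\frac{n-k}{|B|}\Big).$$

For $v\in\mathcal H$, put

$$\Sigma=\sum_k|g_k|\Big(\frac k{|b|}+\frac{n-k}{|B|}\Big)\|R_kv\|^2.$$

By (7) and the AM–GM inequality,

$$|g_k|\,\|R_kv\|\,\|R_{k-1}v\|\le\frac\kappa2\Big(\frac{k|g_k|}{|b|}\|R_kv\|^2+\frac{(n-k+1)|g_{k-1}|}{|B|}\|R_{k-1}v\|^2\Big).$$

The right sides sum to $\kappa\Sigma/2$. Therefore (6) gives

$$\operatorname{Im}\langle v,M(h)v\rangle\le\tfrac12\big(\kappa-\sqrt\kappa+o(1)\big)\Sigma\le0 .$$

The distance is thus at least $\operatorname{Im}h=\Delta(h)$.

Finally, suppose $(h-M(h))v$ is a unit vector. Then $\|v\|\le C/\Delta(h)$, and (8) gives

$$\langle v,Q(h)v\rangle\le2|\langle v,M(h)v\rangle|\le2|h|\|v\|^2+2\|v\|\le C|h|/\Delta(h)^2.\qquad\square$$

*Proof of the upper bound in Theorem 1.* Let $N=\lfloor\kappa(m-1)\rfloor$ and $N'=\lfloor(1-\kappa)(m-1)/2\rfloor$. Set

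$$f=D_ND_{N'}^2=\sum_{j<m}f_jh^j,\qquad Y=\frac1{2\pi i}\oint_\Gamma f(h)(h-M(h))^{-1}dh,$$

with $\Gamma$ positively oriented.

*The procedure.* Near infinity, $M(h)=\sum_{j\ge0}M_jh^{-j}$, where each $M_j$ is a real linear combination of the $C_k$ with known coefficients. So $(h-M(h))^{-1}u=\sum_ju_jh^{-j-1}$, where

$$u_0=u,\qquad u_{j+1}=\sum_{i=0}^jM_{j-i}u_i .$$

Thus $m-1$ cycles make $u_1,\dots,u_{m-1}$ available. By Lemma 9 we may enlarge the contour, which gives

$$y:=Yu=u+\sum_{j\ge1}f_ju_j.$$

The last cycle produces $w_*+y$ and $w_*+y-R_ny$. We output their convex combination $\hat w=w_*+y-\frac1TR_ny$.

*A bound along the contour.* Let $g_k^0$ be the value of the formula for $g_k$ at $b=\ell$ and $B=2J$, and let $Q_0=\sum_kg_k^0R_k^*R_k$. Write

$$G=g_n^0=\kappa^{2n+1}n!^2/\ell^{2n}.$$

For large $m$ we have $0\preceq Q_0\preceq I$. Indeed, $Q_0=\kappa C_0$ if $n=0$, and all $g_k^0\to0$ otherwise. On $\Omega$ we have $|g_n|\ge cG$, and $|g_k|\ge cJ^2G$ for $k<n$.

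On $\Gamma$, $|f|\le C(m|\sin\phi|)^{-3}$. For real $\psi$,

$$\Big|\frac{\sin2\phi}{\sin^2\phi-\sin^2\psi}\Big|=|\cot(\phi-\psi)+\cot(\phi+\psi)|\le4m,$$

so $|dh|/\Delta(h)\le4m\,d\theta$. Consequently

$$|f(h)|\,\frac{\sqrt{|h|}}{\Delta(h)}\,|dh|\le\frac{C\,d\theta}{1+m^2\theta^2}.\tag{9}$$

Lemma 9 and (9) give

$$\sqrt G\,\|R_kY\|=O\big(1/(Jm)\big)\qquad(k<n).\tag{10}$$

*Comparison with a symmetric operator.* We claim that

$$\sqrt G\,\|R_n(Y-f(Q_0))\|=o(1/m).\tag{11}$$

Write $f(Q_0)$ as a Cauchy integral over $\Gamma$, and fix $K\ge1$. The spectral theorem gives $\|Q_0^{1/2}(h-Q_0)^{-1}\|\le2\sqrt{|h|}/\Delta(h)$. Together with Lemma 9 and (9), this shows that the arc $|\theta|>K/m$ contributes at most $C/(Km)$ to (11).

The remaining arc has length $O_K(m^{-2})$. On it, $f$ is bounded and $m^2h$ stays in a compact subset of $\mathbb C\setminus[0,\infty)$. Hence $b\sim\ell$, $B\sim2J$ and $g_k\sim g_k^0$ there. By (8), $M(h)-Q_0=Q_0^{1/2}ZQ_0^{1/2}$ with $\|Z\|=o(1)$. The resolvent identity gives

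$$Q_0^{1/2}\big[(h-M(h))^{-1}-(h-Q_0)^{-1}\big]=Q_0(h-Q_0)^{-1}\cdot Z\cdot Q_0^{1/2}(h-M(h))^{-1}.$$

The three factors have norms $O_K(1)$, $o(1)$ and $O_K(m)$. Since $GR_n^*R_n\preceq Q_0$, this arc contributes $o(1/m)$. Letting $K\to\infty$ proves (11). It follows that

$$\sqrt G\,\|R_nY\|\le\|Q_0^{1/2}f(Q_0)\|+o(1/m)\le\frac{1+o(1)}{2\kappa m}.\tag{12}$$

*The forgetting.* The point $w_*+y-R_ky$ solves task $k+2$ for $-1\le k\le n$. So $\hat w$ is within $(1-\frac1T)\|R_ny\|$ of a solution of the last task. For $k<n$, it is within $\frac1T\|R_ny\|+\|R_ky\|$ of a solution of task $k+2$. By (10) and (12),

$$F_S(\hat w)\le\frac1T\cdot\frac{(T-1)^2+(T-1)}{T^2}\cdot\frac{1+o(1)}{4\kappa^2m^2G}=\frac{1+o(1)}{\kappa^{2n+3}}\cdot\frac{T-1}{4T^2m^2}\cdot\frac{\ell^{2n}}{n!^2}.$$

Let $\kappa\to1$. $\square$

### 4.2 A growing number of tasks

Here constant geometric weights suffice.

**Lemma 10.** *There is an absolute constant $C$ such that, for all $T,m\ge2$, $x>0$ and $K\ge4$,*

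$$F^*(T,m)\le\frac{CK}m\cdot\frac{(1+x^2)^T}{Tx^2}\,\exp\Big(-2\ell\arctan\big((1-2/K)x\big)\Big).$$

*Proof.* Choose $\phi,\phi'\in(0,\pi/2)$ with $\cot\phi=x$ and $\cot\phi'=(1-2/K)x$. Put $\epsilon=\sin\phi$, $\alpha=2-2\phi'/\pi$ and $M=\sum_k\epsilon^{2k}C_k$.

By (6), $\langle v,Mv\rangle$ differs from $q(v)=\sum_k\epsilon^{2k}\|R_kv\|^2$ by at most $\epsilon q(v)$. So $W(M)$ lies in the sector $|\arg z|\le\phi$, and for real $y\in\mathcal H$,

$$F_S(w_*+y)\le\frac{q(y)}{T\epsilon^{2n}}\le\frac{\|y\|\,\|My\|}{T\epsilon^{2n}(1-\epsilon)}\le\frac{2(1+x^2)^T}{Tx^2}\|y\|\,\|My\|.\tag{13}$$

Summation by parts shows that $I-M$ is a convex combination of the contractions $P_1P_t\cdots P_2$. Hence $\|M\|\le2$ and $\|Mv\|^2\le2\operatorname{Re}\langle v,Mv\rangle$. The identity

$$\langle(K-M)v,Mv\rangle=K\langle v,Mv\rangle-\|Mv\|^2$$

then shows that $A=M(K-M)^{-1}$ has numerical range in $|\arg z|\le\phi'$.

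For $|\zeta|<1$, let $s=(1-\zeta)/(1+\zeta)$ and

$$U(\zeta)=s^\alpha(s^\alpha+A)^{-1}=(I-M/K)\big(I+(s^{-\alpha}-1)M/K\big)^{-1}.$$

The angle between $-s^\alpha$ and the sector $|\arg z|\le\phi'$ is $\alpha(\pi/2-|\arg s|)$, and $1<\alpha<2$. So $U$ is analytic and $\|U\|\le|s|/\operatorname{Re}s$. On the circle $|\zeta|=1-1/m$ we obtain

$$\|U\|\le2m|1-\zeta|,\qquad\|MU\|\le CKm|1-\zeta|^{1+\alpha}.$$

For the second bound, use $MU=(K-M)s^\alpha(I-U)$ when $\operatorname{Re}\zeta\ge0$, and $\|M\|\le2$ otherwise.

Let $Y$ be the coefficient of $\zeta^{m-2}$ in $\binom{m+2}4^{-1}(1-\zeta)^{-5}U(\zeta)$. By the second formula for $U$, this is a real polynomial in $M$ of degree at most $m-1$ with constant term 1. So $m$ cycles produce $w_*+Yu$. Cauchy's formula on the same circle gives

$$\|Y\|\le\frac C{m^3}\oint\frac{|d\zeta|}{|1-\zeta|^4}\le C',\qquad\|MY\|\le\frac{CK}{m^3}\oint\frac{|d\zeta|}{|1-\zeta|^{4-\alpha}}\le C'Km^{-\alpha}.$$

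Substitute these bounds in (13), noting that $\alpha=1+\frac2\pi\arctan((1-2/K)x)$. $\square$

*Proof of the upper bounds in Theorem 2.* For (a), take $x=1/\tau$ in Lemma 10, let $m\to\infty$, and then let $K\to\infty$. For (b), take $x=T^{-1/2}$ and $K=4$. $\square$

## 5 Future Work

Our hard instances have very large dimension, and their tasks have large rank. What is the smallest dimension in which Theorem 1 remains valid?

The procedure of Section 4.1 stores its whole history and assumes exact arithmetic. Can its constant be reached by a numerically stable method with little memory?

## Supplementary material: Proof of Lemma 8

**One instance for all polynomials.** Configurations in $\mathbb C^T$ form a compact set. The integral $\int\lambda|p(a)|^2d\mu$ is continuous and convex in the admissible polynomial $p$. It is continuous and affine in the probability measure $\mu$, which ranges over a weakly compact convex set. By Sion's minimax theorem, some $\mu$ makes it at least $L=L(T,m)$ for every admissible $p$. Only finitely many moments of $\mu$ are involved. By Carathéodory's theorem, we may therefore assume that $\mu$ gives masses $\mu_i$ to finitely many configurations $v^{(i)}$.

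Let $V=\bigoplus_i\mathbb C^T$, regarded as a real Euclidean space. Let $P_t$ project onto $\mathbb Cv_t^{(i)}$ in the $i$th summand. This is also a real orthogonal projection. For a polynomial $p(z_2,\dots,z_T)$, put

$$e_p=\big(\sqrt{\mu_i}\;p(a(v^{(i)}))\,v_1^{(i)}\big)_i .$$

Let $e$ be the unit vector given by $p=1$, and define the subspaces

$$V_k=\{x\in V:\ P_1x=e_p\text{ for some }p\text{ with }\deg p\le k,\ p(\mathbf 1)=0\}.$$

With the convention $z_1=1$, we have $P_1P_t\cdots P_1e_p=e_{z_tp}$. Hence

$$x\in V_k\quad\Longrightarrow\quad P_t\cdots P_1(e+x)-e\in V_{k+1}.\tag{14}$$

If $x\in V_m$, then $P_1(e+x)=e_p$ for an admissible $p$. Applying the definition of $\lambda$ in each summand gives

$$\frac1T\sum_t\|(I-P_t)(e+x)\|^2\ge\sum_i\mu_i\,\lambda(v^{(i)})\,|p(a(v^{(i)}))|^2\ge L.\tag{15}$$

**Hiding the instance.** Work in $V\otimes\mathbb R^N$ with $N$ large. Fix a unit vector $f\in\mathbb R^N$, and let $O$ be a Haar-random orthogonal map of $V\otimes\mathbb R^N$. Take

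$$X_t=O\big((I-P_t)\otimes I\big)O^{-1},\qquad w_0=0,\qquad w_*=-O(e\otimes f),\qquad y_t=X_tw_* .$$

The cycle started at $Ox$ has checkpoints

$$O\big[(P_t\cdots P_1\otimes I)(x+e\otimes f)-e\otimes f\big].$$

We generate $O$ gradually while the procedure runs. At each stage it has been fixed on a subspace $U$ such that $OU$ is the span of all starting points and checkpoints so far. By invariance of Haar measure, its restriction to $U^\perp$ is, conditionally on the past, a uniformly random isometry onto $(OU)^\perp$.

Suppose the $k$th starting point has a nonzero component orthogonal to $OU$. The preimage of that component has a uniformly random direction in $U^\perp$. We generate this direction by projecting a fresh standard Gaussian vector $g_k$ onto $U^\perp$. If there is no such component, we draw $g_k$ anyway. In both cases the preimage of the starting point lies in $U+\mathbb Rg_k$. We then compute the preimages of the checkpoints and extend $O$ to them with independent randomness. The output is treated as one more starting point. The vectors $g_1,\dots,g_{m+1}$ are independent standard Gaussians.

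View each $g_k$ as a $(\dim V)\times N$ matrix, and let $\mathcal G\subset\mathbb R^N$ be the span of all their rows. The subspace $V\otimes\mathcal G$ contains every $g_k$ and is invariant under every $P_t\otimes I$. By (14) and induction, after $k$ cycles

$$U\subset V_k\otimes f+V\otimes\mathcal G.$$

Therefore $O^{-1}(\hat w-w_*)\in(e+x)\otimes f+V\otimes\mathcal G$ for some $x\in V_m$.

Let $\Pi$ project onto $\mathcal G^\perp$. The projection $I\otimes\Pi$ commutes with every $P_t\otimes I$, so applying it to the error cannot increase the forgetting. It maps the error above to $(e+x)\otimes\Pi f$. By (15),

$$F_S(\hat w)\ge L\,\|\Pi f\|^2.$$

The law of $\mathcal G$ is rotation invariant, and $\dim\mathcal G\le(m+1)\dim V$. Hence

$$\mathbb E\,F_S(\hat w)\ge L\Big(1-\frac{(m+1)\dim V}N\Big).$$

For every procedure, some fixed $O$ gives at least this expected forgetting. Letting $N\to\infty$ proves the lemma. $\square$
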